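# Deterministic and Probabilistic Conditions for Matching the Rows of Incomplete Low-rank Multi-View Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-view completion recovers a matrix $U=[U_1|U_2]$ from some of its entries and the ranks $r_1,r_2,r$ of $U_1,U_2,U$. It presumes that one knows which row of $U_2$ belongs with which row of $U_1$. We ask whether the samples themselves determine this matching. For all ranks and every finitely completable sampling pattern, we give a necessary and sufficient condition for a permutation to be consistent with generic data. If the views share at least two factors, a permutation is consistent exactly when it preserves finite completability and fixes every row whose splitting would increase the number of algebraically independent samples. With at most $r_i+1$ samples per column, this becomes a counting condition that can be checked in deterministic polynomial time. For tall matrices sampled at random, the transition is all-or-nothing. With $r$ samples per row every permutation is consistent, while $r+1$ suitably divided samples per row determine both the matching and the matrix, even though neither view alone satisfies any constraint.

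## I. Introduction

Large datasets are often assembled from several sources that describe the same objects, such as two rating platforms with the same users. Each source is incomplete and has low rank, and some latent factors are common to the sources. Ashraphijuo, Wang and Aggarwal [1] model this situation by prescribing the ranks of two views and of their concatenation. They show that the three constraints together can make the data finitely completable when no single constraint does. This gain requires the rows of the views to be aligned, and in anonymized or separately collected data the alignment is often missing.

For one view with known row labels, completability has been studied through rigidity theory [2], algebraic matroids [3], [5] and the Grassmannian [4]. Unknown labels have been studied in linear regression [6] and for noisy, fully observed low-rank data [9].

The closest works to ours are [7] and [8]. Tang, Chang, Ye and Zha [7] compute the rank of $[U_1|\Pi U_2]$ for a fully observed generic matrix with $r_1=r_2=r$, and treat missing entries algorithmically. Yao, Peng and Tsakiris [8] permute each column separately. They prove unique recovery from complete data and give finite-recovery guarantees when entries are missing. Neither work determines which matchings a given sampling pattern rules out. Moreover, one cannot complete the views first and match them afterwards, since in the setting of [1] neither view need be completable. We therefore consider three problems.

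- **Problem (i):** Given a finitely completable pattern, determine exactly which matchings are consistent with the samples and the three ranks.
- **Problem (ii):** Find the number of random samples per row needed to identify the matching.
- **Problem (iii):** Give conditions under which the matching and the completion are both unique.

Our starting point is taken from the work of Gortler, Theran and Thurston on unlabeled rigidity [10]: two labelings that explain the same generic data should define the same variety of measurements. We also use stress matrices [2], [3] and their invariance under linear maps, which is classical in rigidity theory [11]. The new steps are Lemmas 4 and 5, which show that the variety records exactly those pairs of rows through which a stress passes from one view to the other. These two lemmas need no assumption on the pattern.

Section II states the problem. Sections III, IV and V solve Problems (i), (ii) and (iii), respectively. Section VI compares sample requirements, and Section VII concludes.

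## II. Problem Statement and A Motivating Example

Let $U_i$ have size $n\times m_i$, where $1\le r_i\le m_i$ and $\max\{r_1,r_2\}\le r\le\min\{n,r_1+r_2\}$. The views share $s=r_1+r_2-r$ factors, and view $i$ has $r_i'=r_i-s$ factors of its own. Every matrix with the three ranks can be written as
$$U_i=SA_i+V_iB_i,\qquad i=1,2, \tag{1}$$
where $S$ is $n\times s$ and $V_i$ is $n\times r_i'$. Conversely, generic factors give exactly these ranks. Here *generic* means outside a proper algebraic subset, and *almost every* refers to Lebesgue measure on the real factors. We write $X(j)$ for row $j$ of a matrix $X$, and $x^+=\max\{x,0\}$.

The closure of the set of matrices (1) is an irreducible variety of dimension [1]
$$D=nr+\Delta,\qquad \Delta=m_1r_1+m_2r_2-r^2-r_1^2-r_2^2+r(r_1+r_2).$$
Let $\Omega=[\Omega_1|\Omega_2]$ be the sampling pattern. Let $\rho(\Omega)$ be the number of algebraically independent samples, that is, the generic rank of their Jacobian with respect to the factors. Then $\Omega$ is *finitely completable* if and only if $\rho(\Omega)=D$. A set of at least $r$ rows is finitely completable if the restriction of $\Omega$ to it is.

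Number the rows so that the true matching is the identity. For a permutation $\pi$, let $\Omega^\pi$ be the pattern with rows $[\Omega_1(j)|\Omega_2(\pi(j))]$.

**Definition 1.** A permutation $\pi$ is *admissible* if the samples, rearranged in the same way, have a complex completion with ranks $r_1,r_2,r$.

Since complex completions are allowed, all our necessary conditions and uniqueness statements also hold for real completions.

As an example, let $r_1=r_2=r=2$ and consider the following pattern, where $\times$ marks a sample.
$$\begin{array}{cc|cc}
a&b&c&d\\ \hline
-&\times&\times&\times\\
-&\times&\times&\times\\
\times&\times&-&\times\\
\times&\times&-&\times\\
\times&-&\times&\times
\end{array}$$
Each view has two columns and rank two, so its own rank says nothing about its missing entries. Appendix A proves the following for almost every $U$.

- The first four rows are finitely completable, but all $24$ matchings of them are admissible.
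- With the fifth row added, only one of the $120$ matchings is admissible.

## III. Admissible Matchings

In Section III-A we attach a variety to each matching and describe its normal spaces. In Section III-B we determine when two such varieties coincide, and deduce the main theorem. Section III-C turns that theorem into a count for sparsely sampled columns.

### A. Geometry of the Links

Give each view its own copy of the shared factors. Let $z=(S_i,V_i,A_i,B_i)_{i=1,2}$ have complex entries, and let $f(z)\in\mathbb C^\Omega$ list the sampled entries of the two matrices $S_iA_i+V_iB_i$.

A *link* $(j,k)$ joins row $j$ of the first view to row $k$ of the second. A *partial matching* $L$ is a set of links that uses no row of either view twice. Define
$$Z_L=\{z:\ S_1(j)=S_2(k)\text{ for all }(j,k)\in L\},\qquad X_L=\overline{f(Z_L)},$$
where the bar denotes Zariski closure. We identify $\pi$ with $\{(j,\pi(j))\}_j$. Matrices are paired by the bilinear form $\langle W,Y\rangle=\operatorname{tr}(W^\top Y)$. We use the following standard facts [12].

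- **Fact 1:** $X_L$ is irreducible, and the image of a dense Zariski-open subset of $Z_L$ contains a dense Zariski-open subset of $X_L$.
- **Fact 2:** For $z$ in a dense Zariski-open subset of $Z_L$, the point $f(z)$ is smooth on $X_L$ with tangent space $df_z(Z_L)$. We call such $z$ *regular*. The annihilator of this tangent space consists of the gradients $\nabla\Phi(f(z))$, where $\Phi$ ranges over the ideal of $X_L$.
- **Fact 3:** $\dim X_\pi=\rho(\Omega^\pi)\le D$.

**Lemma 1.** *Let $\Omega$ be finitely completable. For almost every $U$, a permutation $\pi$ is admissible if and only if $X_\pi=X_{\rm id}$.*

*Proof.* If $X_{\rm id}\not\subseteq X_\pi$, generic samples lie outside $X_\pi$, so $\pi$ is not admissible. If $X_{\rm id}\subseteq X_\pi$, the two varieties are equal by Facts 1 and 3. The points of $Z_\pi$ that give exactly the prescribed ranks form a dense open set. By Fact 1, its image contains the generic point of $X_{\rm id}$. ∎

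**Definition 2.** A *stress* of $L$ at $z\in Z_L$ is a matrix $W=[W_1|W_2]$, supported on $\Omega$, that annihilates $df_z(Z_L)$. Its *forces* are the rows of $F_i=W_iA_i^\top$. Its *moments* are the $s\times s$ matrices $M_i(j)=S_i(j)^\top F_i(j)$.

Differentiating $f$ shows that $W$ is a stress exactly when
$$\begin{gathered}
S_i^\top W_i=0,\qquad V_i^\top W_i=0,\qquad W_iB_i^\top=0\qquad(i=1,2),\\
F_1(j)+F_2(k)=0\ \text{ for }(j,k)\in L,\qquad F_i(j)=0\ \text{ for each unlinked row.}
\end{gathered}\tag{2}$$

**Definition 3.** A link $(j,k)\in L$ is *loaded* if, at generic $z\in Z_L$, some stress has $F_1(j)\neq0$. The set of loaded links is $K(L)$. Row $j$ is loaded if $(j,j)\in K({\rm id})$.

For $L={\rm id}$, put $M(j)=M_1(j)=-M_2(j)$. Write $j\sim k$ if, at generic $z$, every stress has $M(j)=M(k)$.

These notions are well defined because they compare ranks of matrices that depend polynomially on $z$.

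For $G\in GL_s(\mathbb C)$, let $z^G$ be obtained from $z$ by replacing each $S_i$ with $S_iG$ and leaving the other factors unchanged. This operation changes the data, but not the stresses.

**Lemma 2.** *If $z\in Z_L$, then $z^G\in Z_L$, and the two points have the same stresses with the same forces.*

*Proof.* The only change in (2) is that $S_i^\top W_i$ is multiplied by $G^\top$. ∎

If $z$ is regular, then $z^G$ is regular for a dense set of $G$, since this condition is Zariski open and holds at $G=I$. The next lemma uses this freedom to turn one scalar identity into a matrix identity.

**Lemma 3.** *The variety $X_L$ is invariant under scaling row $j$ of the first view and row $k$ of the second by a common nonzero number if and only if $M_1(j)+M_2(k)=0$ for every stress at generic $z\in Z_L$. For scaling the first of these rows alone, the condition is $M_1(j)=0$.*

*Proof.* Let $\theta$ be the coordinate projection onto the scaled samples, and let $M$ be the matrix in the statement. Since $W_iB_i^\top=0$, every stress satisfies
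$$\langle W,\theta f(z^G)\rangle=\operatorname{tr}(G^\top M).$$
If $X_L$ is invariant, then $\theta y$ is tangent to $X_L$ at each smooth point $y$. By Lemma 2 and Fact 2, the trace vanishes for a dense set of $G$. Hence $M=0$.

Conversely, suppose that $M=0$, and take $G=I$. By Fact 2, the derivation $\Phi\mapsto\langle\nabla\Phi(y),\theta y\rangle$ preserves the ideal of $X_L$. Its eigenvectors are the polynomials that are homogeneous in the scaled samples. The ideal is therefore spanned by such polynomials, and $X_L$ is invariant. ∎

### B. Equality of the Varieties

We first show that loaded links can be read off the variety.

**Lemma 4.** *Let $s\ge2$. If $X_L=X_{L'}$, then $K(L)\subseteq L'$.*

*Proof.* Let $(j,k)\in L\setminus L'$. Suppose first that $(j,k')\in L'$ for some $k'\ne k$. Scaling these two linked rows preserves $X_{L'}=X_L$. By Lemma 3, every stress of $L$ at generic $z$ satisfies
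$$S_1(j)^\top F_1(j)+S_2(k')^\top F_2(k')=0.$$
Since $(j,k')\notin L$ and $s\ge2$, the vectors $S_1(j)$ and $S_2(k')$ are linearly independent. Thus $F_1(j)=0$.

If row $j$ is unlinked in $L'$, scaling it alone preserves $X_{L'}$. Lemma 3 again gives $F_1(j)=0$. ∎

The converse is more delicate. A link that carries no force imposes nothing to first order. However, the points of $Z_L$ are special among those allowed after the link is deleted, so the link might still impose an equation at higher order. We show that this never happens.

**Lemma 5.** *Let $s\ge2$. If $\ell=(j,k)\in L$ is not loaded, then $X_{L\setminus\{\ell\}}=X_L$.*

*Proof.* For $z\in Z_L$ and a row vector $q\in\mathbb C^s$, let $z+q$ denote $z$ with $q$ added to $S_1(j)$. These points make up $Z_{L\setminus\{\ell\}}$. Let $\mathcal I$ be the ideal of $X_L$. We must show that the polynomial $\Phi(f(z+q))$ is zero for every $\Phi\in\mathcal I$.

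Suppose otherwise. Let $d$ be the least degree in $q$ of any monomial in any of these polynomials, and let $h_\Phi(z,q)$ be the part of degree $d$ in $q$. Since $f(z)\in X_L$, we have $d\ge1$.

For $W\in\mathbb C^\Omega$, let $\mathcal E_{z+q}(W)$ be the list of left-hand sides in (2), for the link set $L$ and the factors of $z+q$. Put
$$\phi(W)=W_1(j)A_1^\top,\qquad W_\Phi(z,q)=\nabla\Phi(f(z+q)).$$
Differentiating $\Phi(f(z+q))$ with respect to $z\in Z_L$ and with respect to $q$ gives, respectively,
$$\mathcal E_{z+q}\big(W_\Phi(z,q)\big)=O(|q|^d),\qquad \phi\big(W_\Phi(z,q)\big)=\nabla_qh_\Phi(z,q)+O(|q|^d). \tag{3}$$
The matrix $W_\Phi(z,0)$ is a stress and $\ell$ is not loaded, so $\phi(W_\Phi(z,0))=0$ for generic $z$. Hence $d\ge2$.

Fix $\Phi$ and a regular $z$ for which $h=h_\Phi(z,\cdot)$ is nonzero. Take any $G$ for which $z^G$ is regular. By Lemma 2 and Fact 2, there is $\Psi\in\mathcal I$ with $W_\Psi(z^G,0)=W_\Phi(z,0)$. Define
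$$Y(q)=W_\Psi(z^G,qG)-W_\Phi(z,q).$$
We have $z^G+qG=(z+q)^G$, so the maps $\mathcal E_{z^G+qG}$ and $\mathcal E_{z+q}$ differ only by the constant invertible factor $G^\top$ in two components. Therefore (3) gives
$$Y(0)=0,\qquad \mathcal E_{z+q}(Y(q))=O(|q|^d). \tag{4}$$

We claim that $\phi(Y(q))=O(|q|^d)$. Choose $\Phi_1,\dots,\Phi_c\in\mathcal I$ whose gradients at $f(z)$ form a basis of the stress space $\ker\mathcal E_z$. Let $\mathcal N$ be a complement of that space in $\mathbb C^\Omega$. For small $q$ there is a unique analytic decomposition
$$Y(q)=\sum_{t=1}^c\alpha_t(q)\,W_{\Phi_t}(z,q)+\nu(q),\qquad \nu(q)\in\mathcal N,$$
and $\alpha_t(0)=0$. By (3) and (4), $\mathcal E_{z+q}(\nu(q))=O(|q|^d)$. Since $\mathcal E_z$ is injective on $\mathcal N$, it follows that $\nu(q)=O(|q|^d)$. Also $\alpha_t(q)=O(|q|)$, and $\phi(W_{\Phi_t}(z,q))=O(|q|^{d-1})$ by (3). This proves the claim.

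The map $\phi$ depends only on $A_1$, so it is the same at $z$ and at $z^G$. Put $\tilde h=h_\Psi(z^G,\cdot)$. The terms of degree $d-1$ in the claim give
$$(\nabla\tilde h)(qG)=\nabla h(q).$$
Differentiating again yields $\nabla^2h(q)=G\,(\nabla^2\tilde h)(qG)$. Thus $G^{-1}\nabla^2h(q)$ is symmetric for a dense set of $G$, and so $C\,\nabla^2h(q)$ is symmetric for every $s\times s$ matrix $C$.

Take for $C$ the matrix unit in position $(a,b)$. Symmetry forces row $b$ of $\nabla^2h(q)$ to vanish outside position $a$. Since $s\ge2$, we may use two different values of $a$, and hence $\nabla^2h=0$. This is impossible for a nonzero homogeneous polynomial of degree $d\ge2$. ∎

Together, the two lemmas identify the information contained in $X_L$.

**Theorem 1.** *Let $s\ge2$ and let $\Omega$ be any pattern. For all partial matchings $L$ and $L'$,*
$$X_L=X_{K(L)},\qquad\text{and}\qquad X_L=X_{L'}\iff K(L)=K(L').$$
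*Moreover, a link is loaded if and only if deleting it increases $\dim X_L$.*

*Proof.* The last statement follows from Lemmas 4 and 5 and irreducibility.

Suppose that $K(L)\subseteq L''\subseteq L$ and $X_{L''}=X_L$, and let $\ell\in L''\setminus K(L)$. Lemma 5 gives $X_{L''}=X_{L\setminus\{\ell\}}$, so by Lemma 4 the link $\ell$ is not loaded in $L''$. By Lemma 5 it can be deleted from $L''$ without changing the variety. Starting from $L''=L$ and repeating, we obtain $X_L=X_{K(L)}$.

Consequently $K(L)=K(L')$ implies $X_L=X_{L'}$. Conversely, if $X_L=X_{L'}=X_{K(L')}$, then Lemma 4 gives $K(L)\subseteq K(L')$. The other inclusion follows by symmetry. ∎

To *split* row $j$ of $\Omega$ is to replace it by the two rows $[\Omega_1(j)|0]$ and $[0|\Omega_2(j)]$. This has the same effect on the variety as deleting the link $(j,j)$. We can now solve Problem (i).

**Theorem 2.** *Let $\Omega$ be finitely completable. For almost every $U$, a permutation $\pi$ is admissible if and only if*

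*(a) $\pi(j)\sim j$ for every row $j$, and*

*(b) $\Omega^\pi$ is finitely completable.*

*If $s\ge2$, condition (a) says that $\pi$ fixes every loaded row, and a row is loaded if and only if splitting it increases $\rho$.*

*Proof.* Let $s\ge2$ and $j\ne k$. The vectors $S(j)$ and $S(k)$ are independent, so $M(j)=M(k)$ holds only if both forces vanish. Thus $j\sim k$ exactly when neither row is loaded. With Theorem 1, this proves the last sentence.

Now let $s$ be arbitrary. If $\pi$ is admissible, then $X_\pi=X_{\rm id}$ by Lemma 1, and (b) follows from Fact 3. Scaling two rows linked by $\pi$ preserves $X_\pi$, and hence $X_{\rm id}$. Lemma 3 then gives (a).

Conversely, assume (a) and (b). Both varieties have dimension $D$, so it suffices to prove $X_\pi\subseteq X_{\rm id}$.

If $s=0$, then $Z_\pi=Z_{\rm id}$.

If $s=1$, take $z\in Z_\pi$ with every $S_1(j)\neq0$. Divide row $j$ of $[S_1|V_1]$ and row $\pi(j)$ of $[S_2|V_2]$ by $S_1(j)$. Both $S_i$ become the all-ones vector, so the new point lies in $Z_{\rm id}$. By (a) and Lemma 3, undoing these scalings preserves $X_{\rm id}$. Hence $f(z)\in X_{\rm id}$.

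If $s\ge2$, then $\pi$ contains $K({\rm id})$. Theorem 1 gives $X_\pi\subseteq X_{K({\rm id})}=X_{\rm id}$. ∎

**Remark 1.** Conditions (a) and (b) depend only on the pattern and $\pi$. They can be tested in randomized polynomial time by solving (2) at random points.

**Example 1.** With only one shared factor, loaded rows can move. Let $r_1=r_2=r=1$ and $n=6$. Sample three columns of the first view in rows $\{1,2\},\{3,4\},\{5,6\}$, and three columns of the second view in rows $\{2,3\},\{4,5\},\{6,1\}$. The samples form one cycle, which carries a unique stress up to scale, and $M(j)$ is proportional to $(-1)^j$. Every row is loaded. Nevertheless, $12$ permutations are admissible: those that preserve parity and leave the pattern connected.

### C. A Counting Condition

For $L={\rm id}$, write (1) as $U=PT$ with $P=[S|V_1|V_2]$. Denote the rows of $P$ by $p_j$ and the columns of $T$ by $t_e$. If column $e$ belongs to view $i(e)$, then $t_e$ is a generic vector of a coordinate subspace $\mathcal C_{i(e)}\subseteq\mathbb C^r$, where $\dim\mathcal C_i=r_i$ and $\dim(\mathcal C_1\cap\mathcal C_2)=s$. Equations (2) say that column $e$ of $W$ is orthogonal to the columns of $[S|V_{i(e)}]$, and that
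$$\sum_eW(j,e)\,t_e=0\quad\text{for every }j. \tag{5}$$

For a nonempty set $J$ of columns, let $g(J)$ be the number of rows in which they have samples. Put $\kappa(J)=r_i$ if $J$ lies within view $i$, and $\kappa(J)=s$ otherwise. Call $J$ *sparse* if $|J'|\le g(J')-\kappa(J')$ for every nonempty $J'\subseteq J$. Let $\sigma(J)$ be the largest size of a sparse subset of $J$, and let $J_i$ be the part of $J$ in view $i$.

The next theorem computes $\rho$. For a single view, the corresponding counts appear in [4], [5] and in Whiteley's theorem on scene analysis [14].

**Theorem 3.** *Suppose that each column of view $i$ has $r_i$ or $r_i+1$ samples, and let $E$ be the set of columns of the second kind. Then*
$$\rho(\Omega)=m_1r_1+m_2r_2+\min_{J\subseteq E}\big\{|E\setminus J|+r_1'\sigma(J_1)+r_2'\sigma(J_2)+s\,\sigma(J)\big\}. \tag{6}$$
*For such patterns and $s\ge2$, the conditions of Theorem 2 can be checked in deterministic polynomial time.*

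*Proof.* A stress vanishes on the columns outside $E$. Its column $e\in E$ is a multiple of a vector $a_e$, unique up to scale, that is supported on the samples of $e$ and orthogonal to the columns of $[S|V_{i(e)}]$. By (5), stresses are the linear relations among the tensors $a_e\otimes t_e$. Hence $\rho(\Omega)-m_1r_1-m_2r_2$ is the rank of these tensors.

By the Rado–Lovász theorem [13], generic vectors chosen from subspaces $Q_e$, $e\in E$, have rank $\min_{J\subseteq E}\{|E\setminus J|+\dim\sum_{e\in J}Q_e\}$. Apply this to $Q_e=a_e\otimes\mathcal C_{i(e)}$ and separate the $r$ coordinates. Formula (6) follows once we show that $(a_e)_{e\in J}$ is independent exactly when $J$ is sparse.

These vectors are supported on $g(J)$ rows and are orthogonal to $\kappa(J)$ generic vectors. Thus independent sets are sparse.

Conversely, let $J$ be minimally dependent, and scale so that $\sum_{e\in J}a_e=0$. Consider the linear map
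$$\Lambda:\big(x,(c_e)_{e\in J}\big)\longmapsto(x_j-p_jc_e)_{(j,e)\in\Omega,\ e\in J},\qquad x\in\mathbb C^{g(J)},\ c_e\in\mathcal C_{i(e)}.$$
Its left kernel is spanned by $(a_e)_{e\in J}$. Since $P$ is generic, the rank of $\Lambda$ is locally constant, and each kernel vector extends analytically as $P$ varies. Differentiate the kernel equation in an arbitrary direction of $P$, and pair the result with the left kernel. This gives $\sum_ea_e\otimes c_e=0$.

By minimality of $J$, all the $c_e$ are equal. Therefore $\dim\ker\Lambda=\kappa(J)$. Computing the rank of $\Lambda$ from both sides gives
$$g(J)+\sum_{e\in J}r_{i(e)}-\kappa(J)=\sum_{e\in J}(r_{i(e)}+1)-1.$$
Thus $|J|=g(J)-\kappa(J)+1$, and $J$ is not sparse.

Sparsity consists of Hall conditions with surplus, which can be tested by bipartite matching. The minimum in (6) is the rank of a union of $r$ matroids, so it can be computed in polynomial time [15]. Finally, splitting and rematching rows do not change the number of samples in any column. ∎

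**Remark 2.** The count in [1, Theorem 2] cannot be used in place of (6). Take $(r_1,r_2,r)=(2,1,2)$ and $n=4$. Let the first view have three columns sampled in rows $\{1,2,3\}$ and two in rows $\{1,2,4\}$. Let the second view be one column with one sample. The inequalities of [1] hold, but that column can vary along a line.

## IV. Probabilistic Guarantees for Unique Matching

If a row has $l_i$ samples in view $i$, define its *weight* as
$$w=\min\{l_1,r_1\}+\min\{l_2,r_2\}.$$
Let $H_i$ be the span of the $t_e$ over its samples in view $i$. This is a generic subspace of $\mathcal C_i$ of dimension $\min\{l_i,r_i\}$. It meets $\mathcal C_1\cap\mathcal C_2$ in a generic subspace of dimension $(\min\{l_i,r_i\}-r_i')^+$. Hence
$$\dim(H_1\cap H_2)=(w-r)^+,\qquad\dim(H_1+H_2)=\min\{w,r\}. \tag{7}$$
The next two lemmas use weights to verify the conditions of Theorem 2.

**Lemma 6.** *Let $R$ be a finitely completable set of rows, and let $j\notin R$ have weight $w\ge r$. Then $R\cup\{j\}$ is finitely completable. If $w>r$, some stress supported on $R\cup\{j\}$ has $M(j)\ne0$.*

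*Proof.* Let row $j$ have $l$ samples. By (7), their vectors $t_e$ have a space of linear relations of dimension $l-r$. Adding the row increases $\rho$ by at most $r$, so it increases the dimension of the stress space by at least $l-r$.

By (5), restriction to row $j$ maps stresses to relations, and its kernel consists of the stresses of $R$. This restriction is therefore onto, and $\rho$ increases by exactly $r$. If $w>r$, a nonzero vector of $H_1\cap H_2$ gives a relation with $F_1(j)\neq0$. ∎

**Lemma 7.** *Suppose that every row has weight greater than $r$, and that there are three disjoint finitely completable sets of rows. Then, for almost every $U$, only the identity is admissible.*

*Proof.* By Lemma 6, $\Omega$ is finitely completable. Given $j\ne k$, one of the three sets contains neither row. Lemma 6 gives a stress with $M(j)\ne0=M(k)$. Thus $j\not\sim k$, and Theorem 2 applies. ∎

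**Theorem 4.** *Suppose that each row has $l_i$ samples in view $i$, at positions chosen uniformly and independently for all rows and views. Let $w$ be the common weight of the rows, and let $0<\epsilon<1$. The following hold for almost every $U$.*

*(i) If $w\le r$, all $n!$ permutations are admissible, with real completions.*

*(ii) If $w>r$ and*
$$n\ge3\left\lceil\Delta\ln\frac{3\Delta}{\epsilon}\right\rceil, \tag{8}$$
*then, with probability at least $1-\epsilon$, only the identity is admissible.*

*Proof.* (i) Fix $T$. The samples of row $j$ in view $i$ record exactly the restriction of $p_j$ to $H_i(j)$. By (7), $H_1(j)\cap H_2(k)=0$ for all $j,k$. Hence, under any matching, the linear map from $P$ to the list of these restrictions is onto. Generic samples are therefore reproduced, under any matching, by some real $P$ of rank $r$.

(ii) We verify the hypothesis of Lemma 7. Adding samples preserves finite completability. So, after discarding samples at random, we may assume that $l_i\le r_i$ and $l_1+l_2=r+1$.

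Call a set $\omega$ consisting of $l_i$ columns from each view a *type*. By (7), any $r$ of its vectors $t_e$ are independent. They therefore satisfy a unique relation $Tb_\omega=0$ up to scale, and $b_\omega$ has support $\omega$.

In the linearized equations for a row $j$ of type $\omega$, eliminating $\dot p_j$ leaves the single linear form $\dot T\mapsto p_j\dot Tb_\omega$. Here $\dot T$ has the zero pattern of $T$. Thus a set of at least $r$ rows is finitely completable exactly when its forms have rank $\Delta$.

Consider the pattern with $r$ rows of every type. Its samples determine every $b_\omega$. By exchanging one column at a time, these relations express all columns through $r$ of them. They therefore determine the row space, and then every row. Consequently the span $\mathcal V$ of all possible forms has dimension $\Delta$.

Choose types $\omega_1,\dots,\omega_\Delta$, with repetition allowed, whose generic forms are a basis of $\mathcal V$. Since $T$ is generic, the same is true of $\tau\omega_1,\dots,\tau\omega_\Delta$ for every permutation $\tau$ of the columns within the views.

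Now reveal random rows one at a time, and suppose that the forms seen so far span a subspace of codimension $\delta$ in $\mathcal V$. For every $\tau$, at least $\delta$ entries of the list $\tau\omega_1,\dots,\tau\omega_\Delta$ have a generic form outside this subspace. Averaging over $\tau$ shows that the next row lowers $\delta$ with probability at least $\delta/\Delta$. After $N$ rows, therefore,
$$\Pr(\delta>0)\le\mathbb E\,\delta\le\Delta(1-1/\Delta)^N\le\Delta e^{-N/\Delta}.$$
Take $N=\lceil\Delta\ln(3\Delta/\epsilon)\rceil$. Since $w>r$ forces $s\ge1$, and $m_i\ge r_i$ gives $\Delta\ge rs$, we have $N\ge r$. Three disjoint sets of $N$ rows are then all finitely completable with probability at least $1-\epsilon$. ∎

**Remark 3.** When $l_1+l_2=r+1$, finite completability requires $n\ge\Delta$ even if the matching is known. Bound (8) exceeds this only by a logarithmic factor.

## V. Deterministic and Probabilistic Guarantees for Unique Completability

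The conditions that identify the matching also identify the matrix. The proof adapts the two-stage argument of [4] and [1]: one set of samples leaves finitely many candidates, and a second set eliminates the false ones.

**Theorem 5.** *Under the hypotheses of Lemma 7, for almost every $U$, the only pair consisting of a matching and a corresponding completion is $({\rm id},U)$. In particular, this holds with probability at least $1-\epsilon$ in the setting of Theorem 4(ii).*

*Proof.* By Lemma 7, the matching is the identity. Let $R_1$ and $R_2$ be two of the three sets of rows, and let $\mathcal R$ be the row space of $U$.

On $R_1$, the sampling map of the variety (1) is generically finite. Its generic fiber also avoids the proper subvariety of matrices of rank less than $r$. Hence the row space $\mathcal R'$ of any completion of $U$ belongs to a finite list, which depends only on $T$ and the $p_j$ with $j\in R_1$.

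For $j\in R_2$, let $\omega_j$ be the set of sampled columns in row $j$. The samples form a generic vector of the projection $\mathcal R|_{\omega_j}$, which has dimension $r$ by (7). Almost surely, a candidate $\mathcal R'$ fits these samples only if $\mathcal R'|_{\omega_j}=\mathcal R|_{\omega_j}$.

Suppose that some $\mathcal R'\ne\mathcal R$ fits every row of $R_2$, and choose $u\in\mathcal R'\setminus\mathcal R$. Add $\eta u$ to a row of $T$ belonging to a shared factor, which exists because $s\ge1$. For small $\eta$, this changes neither the three ranks nor the projections of the row space onto the sets $\omega_j$, $j\in R_2$. Different values of $\eta$ give different row spaces. Thus $R_2$ has infinitely many completions, a contradiction.

Hence $\mathcal R'=\mathcal R$. By (7), the samples in each row then determine that row. ∎

## VI. Numerical Comparisons

We compare three requirements on the number of samples per row. Completion with a known matching needs at least $r$. Completing each view before matching needs at least $r_1+r_2$. By Theorem 5, $r+1$ samples suffice without the matching when $s\ge1$ and (8) holds.

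| $(r_1,r_2,r)$ | Known matching (necessary) | Unknown matching (sufficient) | Views completed first (necessary) |
|---|---|---|---|
| $(30,30,40)$ | 40 | $21+20=41$ | 60 |
| $(50,50,60)$ | 60 | $31+30=61$ | 100 |
| $(100,100,100)$ | 100 | $51+50=101$ | 200 |

Each sufficient choice in the table has $l_i<r_i$. The samples of either view alone are then algebraically independent, so every equation that identifies the matching involves both views.

## VII. Conclusions

We have characterized the row matchings consistent with generic samples of two-view low-rank data, for every finitely completable pattern and all ranks. With at least two shared factors, the variety of possible samples determines the loaded links and is determined by them. This gives a counting test for sparsely sampled columns. It also shows that, for tall random patterns, $r+1$ samples per row recover both the matching and the matrix.

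The sufficiency part of Theorem 2 is proved only for complex completions. Our tests apply to a given permutation, and we do not provide an efficient algorithm for finding the matching. The case of more than two views remains open.

## Appendix A: Proof of the Claims in Section II

Under any matching of the first four rows, columns $b$ and $d$ are fully sampled, while $a$ and $c$ have two samples each. The pattern is therefore finitely completable. It has $12=D$ samples, so it has no nonzero stress and all its rows are equivalent. By Theorem 2, all $24$ permutations are admissible.

Now include the fifth row. We check that any four rows are finitely completable.

1. If row 5 is removed, we obtain the previous pattern.
2. If row 1 or 2 is removed, rows 3 and 4 determine the linear relation among $a,b,d$. This relation completes the other two rows, which span the row space.
3. If row 3 or 4 is removed, the same argument applies to rows 1 and 2 and columns $b,c,d$.

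Every row has weight $3>r$. By Lemma 6, the five-row pattern is finitely completable and every row is loaded. Since $s=2$, Theorem 2 leaves only the identity. ∎

## References

[1] M. Ashraphijuo, X. Wang and V. Aggarwal, "Deterministic and probabilistic conditions for finite completability of low-rank multi-view data," arXiv:1701.00737.

[2] A. Singer and M. Cucuringu, "Uniqueness of low-rank matrix completion by rigidity theory," *SIAM J. Matrix Anal. Appl.*, vol. 31, 2010.

[3] F. J. Király, L. Theran and R. Tomioka, "The algebraic combinatorial approach for low-rank matrix completion," *J. Mach. Learn. Res.*, vol. 16, 2015.

[4] D. L. Pimentel-Alarcón, N. Boston and R. D. Nowak, "A characterization of deterministic sampling patterns for low-rank matrix completion," arXiv:1503.02596.

[5] M. C. Tsakiris, "Results on the algebraic matroid of the determinantal variety," arXiv:2002.05082.

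[6] J. Unnikrishnan, S. Haghighatshoar and M. Vetterli, "Unlabeled sensing with random linear measurements," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[7] Z. Tang, T.-H. Chang, X. Ye and H. Zha, "Low-rank matrix recovery with unknown correspondence," arXiv:2110.07959.

[8] Y. Yao, L. Peng and M. C. Tsakiris, "Unlabeled principal component analysis and matrix completion," arXiv:2101.09446.

[9] S. Chen, S. Jiang, Z. Ma, G. P. Nolan and B. Zhu, "One-way matching of datasets with low rank signals," arXiv:2204.13858.

[10] S. J. Gortler, L. Theran and D. P. Thurston, "Generic unlabeled global rigidity," arXiv:1806.08688.

[11] R. Connelly, "Generic global rigidity," *Discrete Comput. Geom.*, vol. 33, 2005.

[12] J. Harris, *Algebraic Geometry: A First Course*. Springer, 1992.

[13] L. Lovász, "Flats in matroids and geometric graphs," in *Combinatorial Surveys*. Academic Press, 1977.

[14] W. Whiteley, "A matroid on hypergraphs, with applications in scene analysis and geometry," *Discrete Comput. Geom.*, vol. 4, 1989.

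[15] A. Schrijver, *Combinatorial Optimization: Polyhedra and Efficiency*, ch. 42. Springer, 2003.
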